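\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tb}{\overline{\theta}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf A Short Proof of Fast Convergence of Proximal Algorithms for SQRT-Lasso: One Invariant Set Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
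\maketitle

\begin{abstract}
The loss of the square-root Lasso (SQRT-Lasso) is neither smooth nor strongly convex. Li, Jiang, Haupt, Arora, Liu, Hong and Zhao showed that, with high probability, proximal gradient descent and the proximal Newton algorithm nevertheless keep their iterates sparse and converge locally at a linear and a quadratic rate. We give a short proof of both results. A proximal gradient step maps the set of allowed initial points into itself, and the minimizer of the objective over this set is therefore a global minimizer. Since the same holds for the Newton subproblem, one lemma controls both algorithms. All the required properties of the loss come from a single concentration bound, applied to the design matrix with the noise appended as a column.
\end{abstract}

\section{Introduction}

Proximal algorithms minimize the sum of a loss and a regularizer, and their classical fast rates require the loss to be smooth and strongly convex. In high dimensional regression these properties may hold only along sparse directions. The main task is then to show that the algorithm never leaves the region where they hold.

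\medskip\noindent{\bf SQRT-Lasso.} Consider the linear model $y=X\theta^*+\xi$, with design $X\in\RR^{n\times d}$, noise $\xi\in\RR^n$ of level $\sigma$, and a coefficient vector $\theta^*$ with $s^*$ nonzero entries. The SQRT-Lasso of \citet{belloni} minimizes
\begin{align}\label{eq:problem}
\cF_\lambda(\theta)=\cL(\theta)+\lambda\norm{\theta}_1,\qquad\text{where}\quad \cL(\theta)=\frac{1}{\sqrt n}\norm{y-X\theta}_2 .
\end{align}
One can choose $\lambda$ without knowing $\sigma$, but $\cL$ is not differentiable where the residual vanishes. The main theorems of \citet[Sections 3.1 and 3.2]{li} say that this does not slow down proximal gradient descent (Prox-GD) or the proximal Newton algorithm (Prox-Newton). From a sparse point near $\theta^*$, they reach precision $\varepsilon$ in $\cO(\log(1/\varepsilon))$ and $\cO(\log\log(1/\varepsilon))$ iterations, and all their iterates are sparse.

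\medskip\noindent{\bf Existing Analyses.} For Prox-GD, \citet{li} follow the route of \citet{xiao} and \citet{wang}. An approximate KKT condition bounds the objective. The objective bounds the $\ell_1$ and $\ell_2$ errors, and these bound the support of the next iterate. For Prox-Newton they give a second sparsity argument, using cone conditions and restricted eigenvalues; see also \citet{dc}. The two proofs take more than a dozen auxiliary results, in addition to the probabilistic analysis of $\cL$.

\citet{yang} give a short analysis of soft thresholding for least squares. It needs small restricted isometry constants and a prescribed sequence of thresholds, and it bounds the distance to $\theta^*$ rather than to the minimizer. The sparsity of Lasso-type minimizers themselves is studied by \citet{foucart}. Other algorithms for \eqref{eq:problem} are analyzed by \citet{verdun} and \citet{boccacci}.

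\medskip\noindent{\bf Our Motivations.} To bound the support of a minimizer, one wants to know that it is close to $\theta^*$. To show that it is close by restricted strong convexity, one wants to know that it is sparse. This difficulty arises for \eqref{eq:problem} and again for every Newton subproblem. It does not arise for a gradient step, whose support is determined by the \emph{previous} point. We therefore study only gradient steps, and obtain minimizers as their fixed points.

\medskip\noindent{\bf Our Contributions.} We prove both theorems, including their probabilistic part, from three observations (see Table~\ref{tab}).
\begin{itemize}
\item[(i)] The Hessian form of $\cL$ is, up to a scalar, a least squares residual of the matrix $[X,\xi]$. A restricted isometry for this matrix gives all curvature bounds, uniformly over sparse points.
\item[(ii)] The compact set $\cK$ of allowed initial points is invariant under a proximal gradient step. Hence the minimizer over $\cK$ is a fixed point, and so a global minimizer.
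\item[(iii)] The quadratic model of $\cL$ at a point of $\cK$ satisfies the hypotheses of (ii). Hence the Newton iterate also lies in $\cK$.
\end{itemize}
Section~\ref{sec:discuss} compares our statements with the original ones, hypothesis by hypothesis.

\begin{table}[htb]
\caption{The steps of the two proofs.}\label{tab}
\centering\small
\begin{tabular}{p{3.2cm}p{6.6cm}p{5.2cm}}
\toprule
Step & \citet{li} & This paper\\
\midrule
Curvature of $\cL$ & Tail bounds for the angle between the residual and a direction; Hessian smoothness by citation & One restricted isometry for $[X,\xi]$\\
\midrule
Prox-GD stays sparse & KKT residual, objective bound, $\ell_1$ and $\ell_2$ errors, three support counts & Invariance of $\cK$, with one support count\\
\midrule
Linear rate & Limit point analysis, then optimization along a segment & The inequality already used for invariance\\
\midrule
Prox-Newton stays sparse & Cone condition, restricted eigenvalues, four more support counts & The same lemma, applied to the quadratic model\\
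\bottomrule
\end{tabular}
\end{table}

\medskip\noindent{\bf Borrowed Ideas.} Counting large gradient coordinates by a sparse eigenvalue is standard \citep{bickel,xiao}, and our version is closest to Proposition~1 of \citet{yang}. The three-point inequality \eqref{eq:three} and its use for linear rates are classical \citep{bt,beck}. The observation that a minimizer over a sparse set is fixed by a thresholded gradient step appears, for hard thresholding, in \citet{eldar}. Once the Newton iterates are known to be sparse, we obtain the unit step and the quadratic rate as in \citet{lee}. We prove all these steps in full. The only result we quote is a covariance bound from \citet{vershynin}.

\medskip\noindent{\bf Notations.} We assume $d\ge2$ and $s^*\geq1$. The support of $\theta^*$ is $\cS^*$ and its complement is $\overline{\cS}^*$. For an index set $J$, we write $v_J$ for a subvector, $X_J$ for a set of columns, and $H_{JJ}$ for a principal submatrix. For matrices, $\norm{\cdot}_2$ is the spectral norm. We put $\norm{v}_\Sigma^2=v^\top\Sigma v$ and $\log_+=\max\{\log,0\}$. Soft thresholding is $[S_\tau(v)]_j=\mathrm{sign}(v_j)\max\{|v_j|-\tau,0\}$.

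\section{Algorithm}\label{sec:alg}

We recall the two algorithms in the form in which \citet{li} analyze them. Both return $\hat\theta=\theta^{(T)}$, where $T\ge1$ is the first index with
\begin{align*}
\omega_\lambda(\theta^{(T)})\le\varepsilon,\qquad\text{where}\quad
\omega_\lambda(\theta)=\min_{g\in\partial\norm{\theta}_1}\norm{\nabla\cL(\theta)+\lambda g}_\infty .
\end{align*}

\subsection{Proximal Gradient Descent Algorithm}

For $L>0$, let
\begin{align*}
\cQ_L(x,\theta)&=\cL(\theta)+\nabla\cL(\theta)^\top(x-\theta)+\frac L2\norm{x-\theta}_2^2+\lambda\norm{x}_1,\\
\cT_L(\theta)&=\argmin_x\cQ_L(x,\theta)=S_{\lambda/L}\big(\theta-\nabla\cL(\theta)/L\big).
\end{align*}
We call $L$ \emph{accepted} at $\theta$ if
\begin{align}\label{eq:test}
\cF_\lambda(\cT_L(\theta))\le\cQ_L(\cT_L(\theta),\theta).
\end{align}
Prox-GD sets $\theta^{(t+1)}=\cT_{L^{(t)}}(\theta^{(t)})$. Its line search changes $L$ by factors of two, and returns an accepted value $L^{(t)}$ that is at most twice a value at which \eqref{eq:test} does not hold strictly.

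\subsection{Proximal Newton Algorithm}

At $\theta=\theta^{(t)}$, Prox-Newton computes $\theta^+=\argmin_x f_\theta(x)+\lambda\norm{x}_1$, where
\begin{align}\label{eq:model}
f_\theta(x)=\cL(\theta)+\nabla\cL(\theta)^\top(x-\theta)+\frac12(x-\theta)^\top\nabla^2\cL(\theta)(x-\theta).
\end{align}
It sets $\theta^{(t+1)}=\theta+\eta_t(\theta^+-\theta)$, backtracking from $\eta_t=1$ until
\begin{align}\label{eq:armijo}
\cF_\lambda(\theta^{(t+1)})\le\cF_\lambda(\theta)+\frac{\eta_t\gamma}{4},\qquad
\gamma=\nabla\cL(\theta)^\top(\theta^+-\theta)+\lambda\norm{\theta^+}_1-\lambda\norm{\theta}_1 .
\end{align}

\section{Theoretical Analysis}

Fix an integer $\tilde s$, the number of nonzero entries allowed outside $\cS^*$, and put
\begin{align*}
m=s^*+\tilde s,\qquad \cD=\{\theta:\norm{\theta-\theta^*}_0\le3m\},\qquad \cB_r=\{\theta:\norm{\theta-\theta^*}_2^2\le r\}.
\end{align*}
The following definition collects restricted strong convexity, smoothness and Hessian smoothness.

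\begin{definition}\label{def:reg}
The loss $\cL$ is \emph{regular} with positive constants $(r,\rho^-,\rho^+,M)$ if it does not vanish on $\cD$ and, for all $|J|\le3m$,
\begin{align}
[\nabla^2\cL(\theta)]_{JJ}&\succeq\rho^-I&&\text{for }\theta\in\cD\cap\cB_r,\label{eq:rsc}\\
[\nabla^2\cL(\theta)]_{JJ}&\preceq\tfrac12\rho^+I&&\text{for }\theta\in\cD,\label{eq:rss}\\
\norm{[\nabla^2\cL(v)-\nabla^2\cL(w)]_{JJ}}_2&\le M\norm{v-w}_2&&\text{for segments }[v,w]\subseteq\cD.\label{eq:rhs}
\end{align}
We write $\kappa=\rho^+/\rho^-$.
\end{definition}

The factor $\frac12$ in \eqref{eq:rss} leaves room for the doubling in the line search.

\begin{lemma}\label{lem:reg}
Let the rows of $X$ be independent and sub-Gaussian, with second moment matrix $\Sigma$ whose eigenvalues lie in $[\psi_{\min},\psi_{\max}]\subset(0,\infty)$. Let $\xi$ be independent of $X$, with i.i.d.\ sub-Gaussian entries of mean $0$ and variance $\sigma^2>0$. Let $\tilde s\le C_0s^*$. If $n\ge C_2s^*\log d$, then with probability at least $1-4/d$ we have
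\begin{align*}
3\norm{\nabla\cL(\theta^*)}_\infty\le C_1\sqrt{\frac{\log d}{n}},
\end{align*}
and $\cL$ is regular with
\begin{align*}
r=\frac{\sigma^2}{\psi_{\max}},\qquad \rho^-=\frac{\psi_{\min}}{8\sigma},\qquad \rho^+=\frac{8\psi_{\max}}{\sigma},\qquad M=\frac{24\psi_{\max}^{3/2}}{\sigma^2}.
\end{align*}
Here $C_0$ is arbitrary, and $C_1,C_2$ depend only on $C_0$, $\psi_{\min}$, $\psi_{\max}$ and the sub-Gaussian norms of the rows of $X$ and of $\xi_1/\sigma$.
\end{lemma}

We prove this in Appendix~\ref{app:reg}. The value $\kappa=64\psi_{\max}/\psi_{\min}$ does not depend on $\tilde s$, so we are free to take $\tilde s$ to be a large multiple of $\kappa^2s^*$.

Everything else is deterministic. For $\lambda>0$, put $R=8\lambda\sqrt{s^*}/\rho^-$. Our standing conditions are
\begin{align}\label{eq:cond}
\cL\text{ is regular},\qquad \tilde s\ge144\kappa^2s^*,\qquad \lambda\ge3\norm{\nabla\cL(\theta^*)}_\infty,\qquad R^2\le r .
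\end{align}
The set of allowed initial points, and the subset that will contain all later iterates, are
\begin{align*}
\cK&=\{\theta:\norm{\theta-\theta^*}_2\le R,\ \norm{\theta-\theta^*}_0\le s^*+\tilde s\},\\
\cK_0&=\{\theta\in\cK:\norm{\theta_{\overline{\cS}^*}}_0<144\kappa^2s^*\}.
\end{align*}
In particular, points of $\cK_0$ have fewer than $\tilde s$ nonzero entries outside $\cS^*$.

\subsection{Local Linear Convergence of Prox-GD}

\begin{theorem}\label{thm:gd}
Under \eqref{eq:cond}, $\cF_\lambda$ has a unique global minimizer $\tb$, and $\tb\in\cK_0$. For every $\theta^{(0)}\in\cK$ and $t\ge1$, the Prox-GD iterates satisfy
\begin{align*}
\theta^{(t)}\in\cK_0\qquad\text{and}\qquad\norm{\theta^{(t)}-\tb}_2^2\le\Big(1-\frac1\kappa\Big)^t\norm{\theta^{(0)}-\tb}_2^2 .
\end{align*}
For every $\varepsilon>0$, the algorithm stops after
\begin{align*}
T\le2+\kappa\log_+\frac{1024\,\kappa^2s^*\lambda^2}{\varepsilon^2}
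\end{align*}
iterations, and its output satisfies
\begin{align*}
\frac{\rho^-}{2}\norm{\hat\theta-\tb}_2^2\le\cF_\lambda(\hat\theta)-\cF_\lambda(\tb)\le\frac{272\kappa}{\rho^-}\Big(1-\frac1{2\kappa}\Big)^T\varepsilon\lambda s^* .
\end{align*}
\end{theorem}

Appendix~\ref{app:gd} derives this from the invariance lemma of Appendix~\ref{app:inv}. The argument also covers any other rule that selects accepted values $L^{(t)}\le\rho^+$, such as the constant choice $L^{(t)}=\rho^+$.

\subsection{Local Quadratic Convergence of Prox-Newton}

\begin{theorem}\label{thm:newton}
Assume \eqref{eq:cond} and $R\le\rho^-/(2M)$. For every $\theta^{(0)}\in\cK$ and $t\ge0$, the Prox-Newton subproblem has a unique solution, $\eta_t=1$,
\begin{align*}
\theta^{(t+1)}\in\cK_0\qquad\text{and}\qquad\norm{\theta^{(t+1)}-\tb}_2\le\frac{M}{2\rho^-}\norm{\theta^{(t)}-\tb}_2^2 .
\end{align*}
For every $\varepsilon>0$, the algorithm stops after
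\begin{align*}
T\le2+\log_2\log_2\max\Big\{2,\frac{8\rho^+R}{\varepsilon}\Big\}
\end{align*}
iterations. With $q=\frac{M}{2\rho^-}\norm{\theta^{(0)}-\tb}_2\le\frac12$, its output satisfies
\begin{align*}
\frac{\rho^-}{2}\norm{\hat\theta-\tb}_2^2\le\cF_\lambda(\hat\theta)-\cF_\lambda(\tb)\le\frac{272\kappa}{\rho^-}\,q^{2^T-1}\,\varepsilon\lambda s^* .
\end{align*}
\end{theorem}

Appendix~\ref{app:newton} derives this from the same lemma, with no further sparsity argument.

\subsection{Statistical Properties}\label{sec:stat}

In the setting of Lemma~\ref{lem:reg}, take $\tilde s\geq144\kappa^2s^*$ and the usual $\lambda=C_1\sqrt{\log d/n}$. Then
\begin{align*}
R=\frac{64C_1\sigma}{\psi_{\min}}\sqrt{\frac{s^*\log d}{n}},
\end{align*}
whereas $\sqrt r$ and $\rho^-/(2M)$ are constant multiples of $\sigma$. After enlarging $C_2$, the condition $n\ge C_2s^*\log d$ thus implies both \eqref{eq:cond} and $R\le\rho^-/(2M)$, with probability at least $1-4/d$. Since every iterate lies in $\cK$, it attains the rates
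\begin{align*}
\norm{\theta^{(t)}-\theta^*}_2\le R=\cO\Big(\sigma\sqrt{\tfrac{s^*\log d}{n}}\Big),\qquad
\norm{\theta^{(t)}-\theta^*}_1\le\sqrt m\,R=\cO\Big(\sigma s^*\sqrt{\tfrac{\log d}{n}}\Big).
\end{align*}

\section{Discussion and Conclusions}\label{sec:discuss}

Both convergence theorems of \citet{li} reduce to the invariance of one set under one map. We have not revisited their further results on pathwise optimization or on estimating $\sigma$. We close by comparing the statements.

\medskip\noindent{\bf Constants.} Our formulas for $\rho^\pm$ are those of their Appendix~A, and our $r$ is eight times larger. The set $\cK$ contains every initial point that they allow. They require $\tilde s>(196\kappa^2+144\kappa)s^*$, and their proofs use the factors $6$ and $4$ in the lower bound on $\lambda$. Both requirements are stronger than those in \eqref{eq:cond}. For Prox-GD they obtain the factor $1-1/(8\kappa)$ and $T=\cO(\kappa\log(\kappa^3s^*\lambda^2/\varepsilon^2))$, which follow from Theorem~\ref{thm:gd}.

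Our theorems hold for any constants satisfying Definition~\ref{def:reg}. To drop the factor $\frac12$ from \eqref{eq:rss}, or to allow all accepted $L^{(t)}\le2\rho^+$, apply them with $2\rho^+$ in place of $\rho^+$. This replaces $\kappa$ by $2\kappa$ throughout.

\medskip\noindent{\bf Upper Bounds on $\lambda$.} The two bounds on $R$ are not displayed in the original theorems, but they come from the original proofs. The inequality $R^2<r$ is a hypothesis of the lemmas in their Appendices~B--D. Their Appendix~D also confines the Newton iterates and $\tb$ to the ball of radius $\rho^-/(2M)$ around $\theta^*$. By Section~\ref{sec:stat}, both bounds are automatic at the usual $\lambda$.

Some upper bound on $\lambda$ is necessary, as one sees already with a single variable. Take $\lambda=\norm{X}_2/\sqrt n$, so that $\tb=0$, and start Prox-Newton at $\theta^*>0$. While all trial points are positive the penalty is linear, so $\theta^{(t)}-\theta^*$ depends only on $X$ and $\xi$. For each fixed $t$, the error $|\theta^{(t)}-\tb|$ therefore tends to infinity with $\theta^*$.

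\medskip\noindent{\bf Hessian Smoothness.} Our $M$ is their $L_{s^*+2\tilde s}$. Their definition is printed with $\norm{v-w}_2^2$ on the right of \eqref{eq:rhs}, which would force the restricted Hessian to be constant along segments. Their proof uses the first power, as we do. Likewise, $q$ is the base that appears in their proof, while their statement prints $M/(2\rho^-)$, a quantity that changes with the units of $y$. The printed form follows from Theorem~\ref{thm:newton} in any units in which $\norm{\theta^{(0)}-\tb}_2\le1$.

\begin{thebibliography}{99}\small

\bibitem[Beck(2017)]{beck}
A.~Beck. \emph{First-Order Methods in Optimization}, Chapter 10. SIAM, 2017.

\bibitem[Beck and Eldar(2013)]{eldar}
A.~Beck and Y.~C. Eldar. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. \emph{SIAM J. Optim.}, 23:1480--1509, 2013.

\bibitem[Beck and Teboulle(2009)]{bt}
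A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.

\bibitem[Belloni et~al.(2011)]{belloni}
A.~Belloni, V.~Chernozhukov and L.~Wang. Square-root lasso: Pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98:791--806, 2011.

\bibitem[Bickel et~al.(2009)]{bickel}
P.~J. Bickel, Y.~Ritov and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37:1705--1732, 2009.

\bibitem[Boccacci et~al.(2025)]{boccacci}
P.~Boccacci, C.~De~Mol and I.~Loris. An iterative algorithm for the square-root Lasso. arXiv:2503.22523, 2025.

\bibitem[Foucart(2022)]{foucart}
S.~Foucart. The sparsity of LASSO-type minimizers. arXiv:2209.04986, 2022.

\bibitem[Lee et~al.(2014)]{lee}
J.~D. Lee, Y.~Sun and M.~A. Saunders. Proximal Newton-type methods for minimizing composite functions. \emph{SIAM J. Optim.}, 24:1420--1443, 2014.

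\bibitem[Li et~al.(2017)]{dc}
X.~Li, L.~F. Yang, J.~Ge, J.~Haupt, T.~Zhang and T.~Zhao. On quadratic convergence of DC proximal Newton algorithm for nonconvex sparse learning in high dimensions. arXiv:1706.06066, 2017.

\bibitem[Li et~al.(2020)]{li}
X.~Li, H.~Jiang, J.~Haupt, R.~Arora, H.~Liu, M.~Hong and T.~Zhao. On fast convergence of proximal algorithms for SQRT-Lasso optimization: Don't worry about its nonsmooth loss function. \emph{Uncertainty in Artificial Intelligence}, PMLR 115:49--59, 2020. Section and appendix references are to arXiv:1605.07950.

\bibitem[Mayrink Verdun et~al.(2024)]{verdun}
C.~Mayrink Verdun, O.~Melnyk, F.~Krahmer and P.~Jung. Fast, blind, and accurate: Tuning-free sparse regression with global linear convergence. \emph{Conference on Learning Theory}, PMLR 247, 2024.

\bibitem[Vershynin(2012)]{vershynin}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012.

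\bibitem[Wang et~al.(2014)]{wang}
Z.~Wang, H.~Liu and T.~Zhang. Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. \emph{Ann. Statist.}, 42:2164--2201, 2014.

\bibitem[Xiao and Zhang(2013)]{xiao}
L.~Xiao and T.~Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.}, 23:1062--1091, 2013.

\bibitem[Yang et~al.(2014)]{yang}
T.~Yang, L.~Zhang, R.~Jin, S.~Zhu and Z.-H. Zhou. A simple homotopy proximal mapping algorithm for compressive sensing. arXiv:1412.1205, 2014.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

We use the following bound \citep[Theorem 5.39 and Remark 5.40]{vershynin}. Let $Z\in\RR^{n\times p}$ have independent sub-Gaussian rows with second moment matrix $I$, and let $\tau\ge0$. With probability at least $1-2e^{-c\tau^2}$,
\begin{align*}
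\norm{Z^\top Z/n-I}_2\le\max\{\delta,\delta^2\},\qquad\text{where}\quad\delta=(C\sqrt p+\tau)/\sqrt n .
\end{align*}
The constants $C,c>0$ depend only on the largest sub-Gaussian norm of the rows.

\medskip\noindent{\bf Part 1 (Concentration).} Apply the bound to $Z=[X_J\Sigma_{JJ}^{-1/2},\ \xi/\sigma]$ with $|J|=k$ and $c\tau^2=(k+1)\log d$. There are at most $d^k$ such sets. So with probability at least $1-2/d$, the bound holds for all of them with $\delta=\delta_k:=C'\sqrt{k\log d/n}$. We use $k=1$ and $k=\min\{6m,d\}$, and choose $C_2$ so that $\delta_k\le\frac12$ in both cases. The second case gives, for all $\norm{v}_0\le6m$ and $a\in\RR$,
\begin{align}\label{eq:rip}
\frac12\big(\norm{v}_\Sigma^2+a^2\sigma^2\big)\le\frac1n\norm{Xv-a\xi}_2^2\le\frac32\big(\norm{v}_\Sigma^2+a^2\sigma^2\big).
\end{align}
Taking $v=\theta-\theta^*$ and $a=1$, we get
\begin{align}\label{eq:size}
\cL\ge\sigma/\sqrt2\ \text{ on }\cD,\qquad\cL\le2\sigma\ \text{ on }\cD\cap\cB_r .
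\end{align}
For $k=1$, the off-diagonal entry of $Z^\top Z/n$ gives $\norm{X^\top\xi}_\infty/n\le\delta_1\sigma\sqrt{\psi_{\max}}$. Since $\nabla\cL(\theta^*)=-X^\top\xi/(n\cL(\theta^*))$, we obtain $\norm{\nabla\cL(\theta^*)}_\infty\le\delta_1\sqrt{2\psi_{\max}}$. This is the first claim.

\medskip\noindent{\bf Part 2 (Curvature).} Let $\theta=\theta^*+\Delta\in\cD$, and let $u$ be a unit vector with $\norm{u}_0\le3m$. Put $z=(X\theta-y)/\sqrt n$ and $b=Xu/\sqrt n$. Differentiating $\cL(\theta)=\norm{z}_2$ twice gives
\begin{align}\label{eq:hess}
u^\top\nabla^2\cL(\theta)u=\frac{\norm{b}_2^2}{\norm{z}_2}-\frac{(z^\top b)^2}{\norm{z}_2^3}
=\min_{a\in\RR}\frac{\norm{b+az}_2^2}{\norm{z}_2}
=\min_{a\in\RR}\frac{\norm{X(u+a\Delta)-a\xi}_2^2}{n\,\cL(\theta)} .
\end{align}
By \eqref{eq:rip} and \eqref{eq:size}, the choice $a=0$ bounds this by $\frac32\sqrt2\,\psi_{\max}/\sigma\le\rho^+/2$. This proves \eqref{eq:rss}.

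If also $\theta\in\cB_r$, then $\norm{\Delta}_\Sigma\le\sigma$. For every $a$, \eqref{eq:rip} gives
\begin{align*}
\psi_{\min}\le\norm{u}_\Sigma^2\le2\norm{u+a\Delta}_\Sigma^2+2a^2\sigma^2\le\frac4n\norm{X(u+a\Delta)-a\xi}_2^2 .
\end{align*}
Together with $\cL(\theta)\le2\sigma$, this proves \eqref{eq:rsc}.

Finally, the gradient of \eqref{eq:hess} with respect to $z$ is
\begin{align*}
-\frac{\norm{b}_2^2\,z}{\norm{z}_2^3}-\frac{2(z^\top b)\,b}{\norm{z}_2^3}+\frac{3(z^\top b)^2z}{\norm{z}_2^5}.
\end{align*}
Its norm is at most $6\norm{b}_2^2/\norm{z}_2^2\le18\psi_{\max}/\sigma^2$. As $\theta$ runs along a segment $[v,w]\subseteq\cD$, the point $z$ travels a distance of at most $\sqrt{3\psi_{\max}/2}\,\norm{v-w}_2$. Since $18\sqrt{3/2}<24$, this proves \eqref{eq:rhs}.\qed

\section{Intermediate Results for Theorems~\ref{thm:gd} and \ref{thm:newton}}\label{app:inv}

From now on we assume \eqref{eq:cond}. Any three points of $\cK$ agree with $\theta^*$ outside a common set of at most $3m$ coordinates. In particular, segments between points of $\cK$ lie in $\cD$, and they stay within distance $R$ of $\theta^*$.

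Call a convex function $f:\RR^d\to\RR$ \emph{admissible} if it is $C^2$ near $\cD$ and has two properties.
\begin{itemize}
\item[(A1)] For $\theta\in\cD$ and $|J|\le3m$, we have $[\nabla^2f(\theta)]_{JJ}\preceq\frac12\rho^+I$. If also $\norm{\theta-\theta^*}_2\le R$, then $[\nabla^2f(\theta)]_{JJ}\succeq\rho^-I$.
\item[(A2)] $\nabla f(\theta^*)=g+h$, where $\norm{g}_\infty\le\lambda/3$ and $\norm{h_J}_2\le\rho^-R/4$ for all $|J|\le m$.
\end{itemize}
The loss $\cL$ is admissible with $h=0$. The term $h$ will absorb the error of the Newton model. By (A1) and Taylor's formula,
\begin{align}\label{eq:sc}
f(x)\ge f(\theta)+\nabla f(\theta)^\top(x-\theta)+\frac{\rho^-}2\norm{x-\theta}_2^2\qquad\text{for }x,\theta\in\cK .
\end{align}
In the next lemma, $\cQ_L$, $\cT_L$ and acceptance are defined with $f$ in place of $\cL$.

\begin{lemma}[Invariance]\label{lem:inv}
Let $f$ be admissible, $F=f+\lambda\norm{\cdot}_1$, and $\theta\in\cK$.
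\begin{itemize}
\item[(i)] Every $L\ge\rho^+/2$ is accepted at $\theta$. The inequality \eqref{eq:test} is strict if $L>\rho^+/2$ and $\cT_L(\theta)\ne\theta$.
\item[(ii)] If $L\in(0,\rho^+]$ is accepted at $\theta$, then $\theta^+=\cT_L(\theta)$ lies in $\cK_0$, and
\begin{align}\label{eq:three}
F(\theta^+)+\frac L2\norm{\theta^+-x}_2^2\le F(x)+\frac{L-\rho^-}2\norm{\theta-x}_2^2\qquad\text{for }x\in\cK .
\end{align}
\item[(iii)] $F$ has a unique minimizer $\overline x$ over $\RR^d$. It lies in $\cK_0$, and $F(x)-F(\overline x)\ge\frac{\rho^-}2\norm{x-\overline x}_2^2$ for $x\in\cK$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Step 1 (Few coordinates reach the threshold).} For $0\le L\le\rho^+$, let
\begin{align*}
\cA_L(\theta)=\{j\notin\cS^*:|L\theta_j-\nabla_jf(\theta)|\ge\lambda\}.
\end{align*}
We claim that $|\cA_L(\theta)|<144\kappa^2s^*$. Put $\Delta=\theta-\theta^*$ and $H=\int_0^1\nabla^2f(\theta^*+a\Delta)\,da$. Outside $\cS^*$, the vector $L\theta-\nabla f(\theta)$ equals $(LI-H)\Delta-g-h$. Take any $A\subseteq\cA_L(\theta)$ with $|A|\le\tilde s$, and let $J=A\cup\supp\Delta$. The eigenvalues of $H_{JJ}$ lie in $[\rho^-,\rho^+/2]$, so $\norm{LI-H_{JJ}}_2\le\rho^+-\rho^-$. Taking the Euclidean norm over $A$ gives
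\begin{align*}
\lambda\sqrt{|A|}\le(\rho^+-\rho^-)R+\frac\lambda3\sqrt{|A|}+\frac{\rho^-R}4 .
\end{align*}
Thus $\frac23\lambda\sqrt{|A|}<\rho^+R=8\kappa\lambda\sqrt{s^*}$, that is, $|A|<144\kappa^2s^*\le\tilde s$. So $\cA_L(\theta)$ has no subset of size $\tilde s$, and we may take $A=\cA_L(\theta)$.

\medskip\noindent{\bf Step 2 (Distant sparse points are worse than $\theta^*$).} We claim that
\begin{align}\label{eq:barrier}
\norm{v}_0\le m\ \text{ and }\ \norm{v}_2\ge R\quad\Longrightarrow\quad F(\theta^*+v)>F(\theta^*).
\end{align}
By convexity it suffices to treat $\norm{v}_2=R$. In $g^\top v+\lambda\norm{\theta^*+v}_1-\lambda\norm{\theta^*}_1$, the coordinates outside $\cS^*$ contribute nonnegative terms. Those in $\cS^*$ contribute at least $-\frac43\lambda\norm{v_{\cS^*}}_1\ge-\frac43\lambda\sqrt{s^*}R=-\rho^-R^2/6$. Also $h^\top v\ge-\rho^-R^2/4$. Hence \eqref{eq:sc} gives
\begin{align*}
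F(\theta^*+v)-F(\theta^*)\ge\Big(\frac12-\frac16-\frac14\Big)\rho^-R^2>0 .
\end{align*}

\medskip\noindent{\bf Step 3 (Proof of (i)).} For every $L>0$, the vectors $\theta^*$, $\theta$ and $\cT_L(\theta)$ vanish outside $\cS^*\cup\supp\Delta\cup\cA_0(\theta)$. By Step~1 this set has at most $2m$ elements. So the upper bound in (A1) applies along the segment from $\theta$ to $\cT_L(\theta)$, and Taylor's formula gives (i).

\medskip\noindent{\bf Step 4 (Proof of (ii)).} We use in turn acceptance, the $L$-strong convexity of $\cQ_L(\cdot,\theta)$ with its minimizer $\theta^+$, and \eqref{eq:sc}:
\begin{align*}
F(\theta^+)+\frac L2\norm{\theta^+-x}_2^2\le\cQ_L(\theta^+,\theta)+\frac L2\norm{\theta^+-x}_2^2\le\cQ_L(x,\theta)\le F(x)+\frac{L-\rho^-}2\norm{\theta-x}_2^2 .
\end{align*}
This is \eqref{eq:three}. Soft thresholding gives $\supp\theta^+\subseteq\cS^*\cup\cA_L(\theta)$, so by Step~1 the point $\theta^+$ meets both sparsity requirements of $\cK_0$. If $\norm{\theta^+-\theta^*}_2>R$, then \eqref{eq:three} with $x=\theta^*$ gives $F(\theta^+)<F(\theta^*)$, contradicting \eqref{eq:barrier}. Hence $\theta^+\in\cK_0$.

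\medskip\noindent{\bf Step 5 (Proof of (iii)).} Let $\overline x$ minimize $F$ over the compact set $\cK$, and put $x^+=\cT_{\rho^+}(\overline x)$. By (i) and (ii), we have $x^+\in\cK_0$ and
\begin{align*}
F(x^+)+\frac{\rho^+}2\norm{x^+-\overline x}_2^2\le F(\overline x)\le F(x^+).
\end{align*}
So $\overline x=x^+\in\cK_0$. This fixed point equation says that $-\nabla f(\overline x)\in\lambda\partial\norm{\overline x}_1$. Hence $\overline x$ is a global minimizer, and \eqref{eq:sc} gives the quadratic growth on $\cK$.

Let $x$ be any global minimizer. By convexity of $f$ and the identity $\nabla f(\overline x)^\top\overline x=-\lambda\norm{\overline x}_1$,
\begin{align*}
0=F(x)-F(\overline x)\ge\sum_{j=1}^d\big(\lambda|x_j|+x_j\nabla_jf(\overline x)\big).
\end{align*}
Every term is nonnegative, so $x_j=0$ whenever $|\nabla_jf(\overline x)|<\lambda$. Thus $\supp x\subseteq\cS^*\cup\cA_0(\overline x)$, and $\norm{x-\theta^*}_0\le m$. Now \eqref{eq:barrier} places $x$ in $\cK$, and quadratic growth gives $x=\overline x$.
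\end{proof}

With $f=\cL$, part (iii) provides the unique minimizer $\tb\in\cK_0$ of $\cF_\lambda$. The next lemma handles the stopping rule for both algorithms.

\begin{lemma}[Stopping rule]\label{lem:stop}
Suppose $\theta^+\in\cK_0$ is obtained from $\theta\in\cK$ by a Prox-GD step with $L\le\rho^+$ or by a full Prox-Newton step. Then $\omega_\lambda(\theta^+)\le\rho^+\norm{\theta^+-\theta}_2$, and
\begin{align*}
\frac{\rho^-}2\norm{\theta^+-\tb}_2^2\le\cF_\lambda(\theta^+)-\cF_\lambda(\tb)\le17\kappa\sqrt{s^*}\,\omega_\lambda(\theta^+)\norm{\theta^+-\tb}_2 .
\end{align*}
\end{lemma}

\begin{proof}
Put $v=\theta^+-\theta$ and $H=\int_0^1\nabla^2\cL(\theta+av)\,da$. Let $B=LI$ for Prox-GD and $B=\nabla^2\cL(\theta)$ for Prox-Newton. The optimality condition of the step is $-\nabla\cL(\theta)-Bv\in\lambda\partial\norm{\theta^+}_1$, so $\omega_\lambda(\theta^+)\le\norm{(H-B)v}_\infty$. For each $j$ and $J=\{j\}\cup\supp v$, both $H_{JJ}$ and $B_{JJ}$ have their eigenvalues in $[0,\rho^+]$. Hence $|[(H-B)v]_j|\le\rho^+\norm{v}_2$, which is the first claim.

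The lower bound in the second claim is Lemma~\ref{lem:inv}(iii). For the upper bound, convexity gives $\cF_\lambda(\theta^+)-\cF_\lambda(\tb)\le\omega_\lambda(\theta^+)\norm{\theta^+-\tb}_1$, and $\norm{\theta^+-\tb}_0\le s^*+288\kappa^2s^*\le(17\kappa)^2s^*$.
\end{proof}

Below we write $e_t=\norm{\theta^{(t)}-\tb}_2$. Since $\theta^{(0)},\tb\in\cK$, we have
\begin{align}\label{eq:e0}
e_0\le2R=16\lambda\sqrt{s^*}/\rho^- .
\end{align}

\section{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

Suppose $\theta^{(t)}\in\cK$. If $\theta^{(t)}=\tb$, then every $\cT_L$ fixes it, and we may take $L^{(t)}=\rho^+$. Otherwise no $\cT_L$ fixes it. By Lemma~\ref{lem:inv}(i), every $L>\rho^+/2$ then satisfies \eqref{eq:test} strictly, so the line search returns $L^{(t)}\le\rho^+$.

Lemma~\ref{lem:inv}(ii) gives $\theta^{(t+1)}\in\cK_0$. Since $\cF_\lambda(\theta^{(t+1)})\ge\cF_\lambda(\tb)$, inequality \eqref{eq:three} with $x=\tb$ gives
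\begin{align*}
e_{t+1}^2\le\Big(1-\frac{\rho^-}{L^{(t)}}\Big)e_t^2\le\Big(1-\frac1\kappa\Big)e_t^2 .
\end{align*}
(The same inequality shows that no $L<\rho^-$ is accepted when $e_t>0$, so the search is finite.) The claims on the iterates follow by induction.

By Lemma~\ref{lem:stop} and \eqref{eq:e0},
\begin{align*}
\omega_\lambda(\theta^{(t+1)})\le2\rho^+e_t\le32\kappa\lambda\sqrt{s^*}\exp\Big(-\frac t{2\kappa}\Big),
\end{align*}
which gives the bound on $T$. For the output, insert $\omega_\lambda(\hat\theta)\le\varepsilon$, $e_T\le(1-\frac1{2\kappa})^Te_0$ and \eqref{eq:e0} into Lemma~\ref{lem:stop}.\qed

\section{Proof of Theorem~\ref{thm:newton}}\label{app:newton}

Suppose $\theta=\theta^{(t)}\in\cK$. Let $f=f_\theta$ be the model \eqref{eq:model}, and let $B=\nabla^2\cL(\theta)$. For $x\in\cK$,
\begin{align*}
\nabla\cL(x)-\nabla f(x)=\int_0^1\big[\nabla^2\cL(\theta+a(x-\theta))-B\big](x-\theta)\,da .
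\end{align*}
So \eqref{eq:rhs} gives
\begin{align}\label{eq:taylor}
\norm{[\nabla\cL(x)-\nabla f(x)]_J}_2\le\frac M2\norm{x-\theta}_2^2\qquad\text{whenever }|J\cup\supp(x-\theta)|\le3m .
\end{align}

\medskip\noindent{\bf Part 1 (Sparsity).} The model $f$ is convex with constant Hessian $B$, so (A1) follows from \eqref{eq:rsc} and \eqref{eq:rss}. For (A2), take $g=\nabla\cL(\theta^*)$ and $h=\nabla f(\theta^*)-g$. By \eqref{eq:taylor} at $x=\theta^*$, we have $\norm{h_J}_2\le MR^2/2\le\rho^-R/4$ for $|J|\le m$. Thus $f$ is admissible. By Lemma~\ref{lem:inv}(iii), the subproblem has a unique solution $\theta^+$, and $\theta^+\in\cK_0$.

\medskip\noindent{\bf Part 2 (Unit step).} Put $v=\theta^+-\theta$. The condition $-\nabla\cL(\theta)-Bv\in\lambda\partial\norm{\theta^+}_1$ implies $\gamma\le-v^\top Bv\le0$. Also $M\norm{v}_2\le2MR\le\rho^-$, so $M\norm{v}_2^3\le v^\top Bv$. By Taylor's formula and \eqref{eq:rhs},
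\begin{align*}
\cF_\lambda(\theta^+)-\cF_\lambda(\theta)\le\gamma+\frac12v^\top Bv+\frac M6\norm{v}_2^3\le\gamma+\frac23v^\top Bv\le\frac\gamma3\le\frac\gamma4 .
\end{align*}
Hence \eqref{eq:armijo} holds with $\eta_t=1$, and $\theta^{(t+1)}=\theta^+$.

\medskip\noindent{\bf Part 3 (Quadratic rate).} Put $u=\theta^+-\tb$. The vectors $-\nabla f(\theta^+)$ and $-\nabla\cL(\tb)$ are subgradients of $\lambda\norm{\cdot}_1$ at $\theta^+$ and $\tb$. By monotonicity, $u^\top\nabla f(\theta^+)\le u^\top\nabla\cL(\tb)$. Since $\nabla f(\theta^+)=\nabla f(\tb)+Bu$, inequality \eqref{eq:taylor} with $x=\tb$ and $J=\supp u$ gives
\begin{align*}
\rho^-e_{t+1}^2\le u^\top Bu\le u^\top\big(\nabla\cL(\tb)-\nabla f(\tb)\big)\le\frac M2\,e_t^2\,e_{t+1}.
\end{align*}
The claims on the iterates follow by induction, and so does $e_t\le q^{2^t-1}e_0$. By \eqref{eq:e0}, $q\le MR/\rho^-\le\frac12$. In particular $e_{t+1}\le e_t$, and Lemma~\ref{lem:stop} gives
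\begin{align*}
\omega_\lambda(\theta^{(t+1)})\le2\rho^+e_t\le8\rho^+R\cdot2^{-2^t}.
\end{align*}
This gives the bound on $T$. For the output, insert $\omega_\lambda(\hat\theta)\le\varepsilon$, $e_T\le q^{2^T-1}e_0$ and \eqref{eq:e0} into Lemma~\ref{lem:stop}.\qed

\end{document}
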